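# Sharp Spurious Minima of the ℓ∞ Blind Source Separation Criterion Can Mix All but One of the Sources

Claude

*Autonomous unpublished manuscript*

**Abstract**—Erdogan's criterion separates whitened bounded sources by minimizing the largest output peak over unitary matrices. Its global minimizers are separators when the sources are independent and reach the corners of a common square. We show that, under the same assumptions, its local minimizers can be almost perfect mixers. For $p$ complex sources, with $p-1$ a prime congruent to 5 modulo 12, there are sharp local minima at which every output contains $p-1$ sources with equal gains. Their cost is $\sqrt{p-1}$ times the optimum, and no sharp local minimum exceeds $\sqrt p$ times the optimum. Spurious minima of order $\sqrt p$ exist for every $p\ge6$ in the complex case and every $p\ge7$ in the real case. They trap the subgradient algorithm when it starts nearby and uses small steps. Versions that mix fewer sources persist in finite, exactly whitened windows of i.i.d. QAM symbols. The main step is a rigidity theorem for matrices of quartic characters.

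**Index Terms**—Blind source separation, bounded component analysis, Jacobi sums, local minima, subgradient, unitary group, weighing matrices.

## NOMENCLATURE

| Symbol | Meaning |
|---|---|
| $j$ | Imaginary unit |
| $A^H$, $A\circ R$ | Conjugate transpose, entrywise product |
| $g_i$ | Row $i$ of $G$ |
| $\langle A,B\rangle$, $\Vert A\Vert$ | $\mathrm{Re}\,\mathrm{tr}(A^HB)$ and its norm |
| Real coordinates | Real and imaginary parts of the entries |
| $\vert g\vert_1$ | Sum of the magnitudes of the real coordinates of $g$ |
| $\mathbb F_q$ | Field with $q$ elements |

## I. INTRODUCTION

Blind source separation algorithms usually search locally for an optimum of some criterion. Their reliability therefore depends on the local optima as much as on the global ones.

Erdogan [1] proposed to whiten a mixture of bounded sources and then choose the unitary matrix with the smallest output peak. He proved that the global minimizers separate the sources, and gave an inexpensive subgradient algorithm. The constraint set is not convex, and global convergence was left unresolved.

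Three groups of results suggest that the criterion should have no spurious local minima.

1) *Deflation:* When sources are extracted one at a time, the local optima of the kurtosis [2] and of the range or peak [3], [4] recover sources.

2) *Determinant criteria:* When all output ranges are minimized with a determinant term in place of the unitary constraint [5], spurious optima are again absent [6], [7].

3) *Kurtosis under an orthogonality constraint:* The only local maximizers of the entrywise $\ell_4$ norm on the orthogonal group are signed permutations. This was conjectured in [8]; see [9] for a proof.

The closest work on the constrained range criterion is the stationary point analysis in [10]. To our knowledge, no spurious local minimum of that criterion, or of the criterion in [1], has been exhibited.

We show that they exist, and that in the complex case they are asymptotically as far from separation as a unitary matrix can be. They occur in the ensemble cost, so more data cannot remove them. In this they differ from the sharp minima that sampling can create in otherwise benign nonsmooth problems [11].

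The construction uses two observations.

1) Suppose that the nonzero real coordinates in each row of a unitary matrix have equal magnitudes. Then no output peak can decrease to first order, and disturbing a zero coordinate increases a peak to first order. The matrix is therefore a sharp minimum if every unitary perturbation disturbs a zero coordinate.

2) The criterion in [1] measures real parts, so an entry that is real or imaginary already supplies one zero coordinate. A nearly full matrix of fourth roots of unity has slightly more than $p^2$ zero coordinates, while the unitary group has dimension $p^2$.

The difficulty is to prove that this barely sufficient set of zeros blocks every direction. The matrices we use are classical [12], and the linear system we study is analogous to the one defining the defect of a unitary matrix [13]. Our contribution is the proof of rigidity and its consequences for separation.

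Section II fixes the setup. Section III states the results on local minima, and Section IV treats finite windows and the adaptive algorithm. Section V gives two small examples, and Section VI concludes. Proofs are in the appendices.

## II. NOTATION AND PRELIMINARIES

### A. Blind Source Separation Setup

We use the model of [1]. The vector $s$ contains $p$ independent sources with zero mean and unit variance. Their real coordinates lie in $[-M,M]$, and the support of each source contains the corners $\pm M\pm jM$. The whitened observation is $x=Cs$, with $C$ unitary.

For a unitary $\Theta$, the output is $z=\Theta^Tx=Gs$, where $G=\Theta^TC$. The peak associated with a row vector $g$ is

$$h(g)=\sup|\mathrm{Re}(gs)|=M|g|_1. \tag{1}$$

The criterion is

$$\text{minimize } J(G)=\max_i h(g_i)\quad\text{subject to } GG^H=I. \tag{Problem 1}$$

Its global minimizers are the $4^pp!$ matrices with a single nonzero entry, from $\{\pm1,\pm j\}$, in each row and column [1]. We call them *separators*. Their cost is $M$, and every unitary matrix has cost at most $M\sqrt{2p}$. In the *real case*, the sources are real with extreme values $\pm M$, and all matrices are real.

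A local minimizer is *spurious* if it is not global. A local minimizer $G_0$ is *sharp* if, for some $c>0$, all feasible $G$ near $G_0$ satisfy $J(G)\ge J(G_0)+c\|G-G_0\|$.

### B. Rigid Weighing Matrices

A *weighing matrix* of order $r$ and weight $k$ is an $r\times r$ matrix $A$ with entries in $\{0,\pm1,\pm j\}$ such that $AA^H=kI$. We always take $k\ge2$.

For $0<\gamma\le1$, we call $A$ *$\gamma$-rigid* if

$$\|\Delta A^H+A\Delta^H\|\ge\gamma\sqrt k\,\|\Delta\|\quad\text{whenever }\Delta=A\circ R\text{ with }R\text{ real}. \tag{2}$$

We call it *rigid* if this holds for some $\gamma$. Equivalently, the left side vanishes only for $\Delta=0$.

Property (2) is preserved by permuting rows or columns, by multiplying them by fourth roots of unity, and by taking direct sums of copies of $A$. For $p\ge r$, we associate with $A$ the unitary matrix

$$G_0=k^{-1/2}A\oplus I_{p-r}. \tag{3}$$

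Our main examples have the following form. Let $q$ be a prime and $H$ a subgroup of $\mathbb F_q^*$. Let $w$ be a nontrivial character of $H$ with values in $\{\pm1,\pm j\}$, extended by zero to $\mathbb F_q$. For $n\ge2$, put

$$A_n=\big(w(x\cdot y)\big)_{x,y}, \tag{4}$$

where $x$ and $y$ run over representatives of $(\mathbb F_q^n\setminus\{0\})/H$.

Rows with linearly independent indices are orthogonal because $w$ sums to zero. Distinct rows with proportional indices have disjoint supports. Hence $A_n$ is a weighing matrix of order $(q^n-1)/|H|$ and weight $q^{n-1}$.

## III. LOCAL MINIMA OF THE ℓ∞ NORM-BASED CRITERION

**Theorem 1:** In the setup of Section II-A, Problem 1 has the following local minimizers.

a) *Complex case, with $p-1$ a prime congruent to 5 modulo 12.* There is a sharp local minimizer with zero diagonal whose other entries all have magnitude $1/\sqrt{p-1}$. Its cost is $M\sqrt{p-1}$. The number of sharp local minimizers with this cost is at least
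$$(4^pp!)^2\,(4p)^{-\lceil2\log_2p\rceil-3}.$$

b) *Complex case, any $p\ge6$.* There is a local minimizer of cost $M\sqrt q$, where $q$ is the largest prime below $p$ that is congruent to 5 modulo 12. This cost is $(1-o(1))M\sqrt p$ as $p\to\infty$.

c) *Real case.* If $p=(5^n-1)/2$ with $n\ge2$, there is a sharp local minimizer of cost greater than $M\sqrt{2p/5}$. For every $p\ge7$, there is a local minimizer of cost at least $M\max\{2,\sqrt{2p}/5\}$.

Under the same constraint, these matrices also locally minimize $\Phi(h(g_1),\dots,h(g_p))$ for every continuously differentiable $\Phi$ on $(0,\infty)^p$ with positive partial derivatives.

In part a), each output has signal-to-interference ratio $1/(p-2)$ with respect to its strongest source. No output of any unitary matrix can have a ratio below $1/(p-1)$. The last assertion shows that replacing the maximum by a weighted sum or a product of peaks does not help.

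Theorem 1 rests on the following algebraic result, proved in Appendix I.

**Theorem 2:** The following weighing matrices are rigid.

a) The matrices (4) with $q\equiv5\pmod{12}$, $H=\mathbb F_q^*$ and $w$ of order four.

b) The real matrices (4) with $q=5$, $H=\{\pm1\}$ and $w(\pm1)=\pm1$.

c) The circulant matrix of order 7 with first row $(-1,1,1,0,1,0,0)$.

In a) and b), the constant $\gamma$ can be chosen independently of $n$.

The next proposition limits the possible costs of local minima. In particular, it shows that the cost in Theorem 1a) is essentially the largest possible for a sharp minimum.

**Proposition 1:** In both the real and the complex case, every spurious local minimizer of Problem 1 has cost at least $\sqrt2M$. In the complex case, every sharp local minimizer has cost at most $M\sqrt p$.

We state the passage from rigidity to minimality in a form that also covers finite data. Let $f_i$ be row $i$ of (3), and let $P_i$ be the projection onto the real coordinates at which $f_i$ vanishes. For $0<\beta\le1$, call a peak function $h$ *$\beta$-rich for $G_0$* if

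$$M\big(\sqrt k\,\langle f_i,g\rangle+\beta\|P_ig\|\big)\le h(g)\le M|g|_1\quad\text{for all }g\text{ and all }i\le r. \tag{5}$$

The ensemble peak (1) is 1-rich, because $\sqrt k f_i$ is the sign vector of $f_i$. Define

$$\sigma=\frac{M\beta\gamma}{12\sqrt p},\qquad L=2M\sqrt p,\qquad \rho=\frac\sigma L=\frac{\beta\gamma}{24p}. \tag{6}$$

**Lemma 1:** Let $A$ be $\gamma$-rigid and let $h$ be $\beta$-rich for $G_0$. For unitary $G$, let $\delta$ be the norm of the first $r$ rows of $G-G_0$. Then $J(G_0)=M\sqrt k$, and

$$\max_{i\le r}h(g_i)\ge M\sqrt k+\sigma\delta\quad\text{whenever }\delta\le\rho. \tag{7}$$

Thus $G_0$ is a local minimizer of $J$, and it is sharp if $r=p$.

Lemma 1, Theorem 1 and Proposition 1 are proved in Appendix II.

## IV. ADAPTIVE ALGORITHM

### A. Finite Windows

In practice, (1) is replaced by the peak over a window of $\Omega$ samples:

$$h_\Omega(g)=\max_{0\le t<\Omega}|\mathrm{Re}(gs(t))|.$$

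This equals (1) if the window contains every corner of the source domain. Much shorter windows already produce spurious minima.

**Theorem 3:** Assume exact whitening. Suppose that the real coordinates of the samples are i.i.d., symmetric, contained in $[-M,M]$, and equal to $M$ with probability $\alpha>0$. Let $A$ be rigid of weight $k$. There is an absolute constant $C_1$ such that, if

$$\Omega\ge C_1\,p\,\alpha^{-2k},$$

then $h_\Omega$ is $\sqrt\alpha$-rich for $G_0$ with probability at least $1-e^{-p}$. On this event, $G_0$ is a spurious local minimizer of the windowed cost, with value $M\sqrt k$.

Uniform square QAM with $Q$ levels per axis has $\alpha=1/Q$. For a fixed constellation, a window length proportional to $p$ therefore suffices for spurious minima.

Longer windows admit worse minima. Suppose that

$$K=\min\left\{\frac{2p}5,\ \frac{\ln(\Omega/(C_1p))}{2\ln(1/\alpha)}\right\}\ge5.$$

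Apply Theorem 2b) with $k$ the largest power of 5 not exceeding $K$. Theorem 3 then gives a local minimum of cost greater than $M\sqrt{K/5}$.

By Hoeffding's inequality, any fixed unitary matrix has windowed cost at most $M\min\{\sqrt{2p},\,2\sqrt{\ln(2p\Omega)}\}$ with probability at least $1-1/(2p\Omega)$. So for fixed $\alpha$, large $p$ and any $\Omega\ge p^2$, some local minimum is with high probability at most a constant factor better than an unoptimized matrix.

### B. Trapping of the Subgradient Iterations

We allow for noise and whitening error by writing $x(t)=C\tilde s(t)$, with $\|\tilde s(t)-s(t)\|\le\eta$ throughout the window. With minimum-distance projection $\mathcal P$ onto the unitary matrices, the algorithm of [1] becomes

$$G^{(\nu+1)}=\mathcal P\{G^{(\nu)}-\mu_\nu D^{(\nu)}\},\qquad D^{(\nu)}=\mathrm{sign}(\mathrm{Re}\,z_m(t))\,e_m\tilde s(t)^H. \tag{8}$$

Here $\mu_\nu\ge0$, $e_m$ is a standard basis vector, and $(m,t)$ is any location of the current peak.

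**Theorem 4:** Let $A$ be $\gamma$-rigid and let $h_\Omega$ be $\beta$-rich for $G_0$. Suppose that $\|G^{(0)}-G_0\|\le\rho/2$. Then all iterates of (8) stay within distance $\rho$ of $G_0$ in each of the following cases.

a) $r=p$, $\eta\le\sigma\rho/16$, and $\mu_\nu\le\rho^2/(12L)$ for all $\nu$.

b) $r\le p$, $\eta=0$, and $\sum\mu_\nu^2\le\rho^2/(4L^2)$.

In case b), if also $\sum\mu_\nu=\infty$, the first $r$ rows converge to those of $G_0$.

Case b) includes the rule $\mu_\nu=\mu_0/(\nu+1)$ of [1] whenever $\mu_0\le\rho/(3L)$. Consider a window containing all corners and any fixed initial $\Theta$. With this rule, the algorithm fails on an open set of channels $C$, for every $p\ge6$ in the complex case and every $p\ge7$ in the real case.

The other rule in [1], the relaxation step, does not shrink at a spurious minimum. Theorem 4 covers it only when it is damped enough to satisfy a).

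Theorems 3 and 4 are proved in Appendix III.

## V. EXAMPLES

The smallest instance of Theorem 1a) has six sources, one more than the largest simulation in [1]. Up to the sign of a column, it is

$$G_0=\frac1{\sqrt5}\begin{bmatrix}0&1&1&1&1&1\\1&0&-1&-j&j&1\\1&1&0&-1&-j&j\\1&j&1&0&-1&-j\\1&-j&j&1&0&-1\\1&-1&-j&j&1&0\end{bmatrix}.$$

Every output has a signal-to-interference ratio of about $-6$ dB. Nevertheless, every sufficiently small unitary perturbation increases the cost.

For seven real sources, one half of the circulant in Theorem 2c) is a sharp local minimizer of cost $2M$. By Lemma 1, it also gives a local minimizer in the complex case and in all higher dimensions. Together with Proposition 1, this places the infimum of the spurious minimum values between $\sqrt2M$ and $2M$ for every $p\ge7$.

## VI. CONCLUSION

The absence of spurious optima in deflation and determinant methods does not carry over to peak minimization under a unitary constraint. That criterion has local minima which mix almost all sources equally, and we have determined the worst cost of a sharp minimum, up to a factor $\sqrt{1-1/p}$, in infinitely many complex dimensions. Related minima survive finite sampling and trap the subgradient algorithm.

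These are worst-case results. The trapping neighborhoods we obtain are small, and we have not estimated how often a random initialization fails. We also leave open whether 6 and 7 are the smallest complex and real dimensions with spurious minima.

## APPENDIX I
## PROOF OF THEOREM 2

### A. Reduction to $n=2$

Suppose that $A_2$ is $\gamma$-rigid. Let $\Delta=A_n\circ R$ and $B=\Delta A_n^H$. Since $\|B\|=\sqrt k\|\Delta\|$, we must show that $\|B+B^H\|\ge\gamma\|B\|$. The entries of $B$ are

$$B_{xx'}=\sum_y w(x\cdot y)\overline{w(x'\cdot y)}\,R(x,y). \tag{9}$$

The diagonal of $B$ is real, so it satisfies the required inequality with constant 2. Subtracting from each row of $R$ its mean over the support removes this diagonal. The other entries are unchanged, by orthogonality of the rows of $A_n$. We may therefore assume that the diagonal is zero. Then $B_{xx'}=0$ whenever $x$ and $x'$ are proportional.

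Fix a two-dimensional subspace $V\subset\mathbb F_q^n$. For $x,x'\in V$, the coefficient in (9) depends only on the $H$-class of the linear functional that $y$ induces on $V$. It vanishes if that functional is zero.

Grouping the terms by this class shows that the principal submatrix $B_V$ has the form $(A_2\circ R_V)A_2^H$, with $R_V$ real. Hence

$$\|B_V+B_V^H\|^2\ge\gamma^2\|B_V\|^2.$$

Each linearly independent pair $x,x'$ lies in exactly one $V$. Summing over $V$ proves that $A_n$ is $\gamma$-rigid.

For $n=2$, a relabeling of the columns replaces $x\cdot y$ by $\det(x,y)$. We use this form below.

### B. The Real Matrices

In the matrix $A_2$ of part b), which has order 12, two distinct rows share either zero or two support columns. Indeed, for independent $x,x'$, the conditions $\det(x,y),\det(x',y)\in\{\pm1\}$ have four solutions, forming two classes. In part c), two distinct rows share exactly two support columns. Both matrices have the same property for columns.

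Suppose that $\Delta=A\circ R$ satisfies $\Delta A^T+A\Delta^T=0$. Then $A^T\Delta+\Delta^TA=0$ as well. Consider a rectangle with rows $x\ne x'$, columns $y\ne y'$ and four nonzero entries. Orthogonality and the two equations give

$$R_{xy}+R_{x'y}=R_{xy'}+R_{x'y'},\qquad R_{xy}+R_{xy'}=R_{x'y}+R_{x'y'}.$$

Thus $R$ takes equal values at opposite corners. It suffices to show that these relations make $R$ constant on the support, because the diagonal equations then force the constant to be zero.

*Part c).* Take rows $x,x+d$ and columns $x+d,x+2d$, with $d\in\{1,2,4\}$ and indices modulo 7. We obtain

$$R_{x,x+d}=R_{x+d,x+2d},\qquad R_{x,x+2d}=R_{x+d,x+d}.$$

The first relation makes $R$ constant on each of three cyclic diagonals. The second equates all three constants with the entries on the main diagonal.

*Part b).* Identify a support position with the matrix $(x\ \ y)$ of determinant one, up to sign. The positions then form $PSL_2(\mathbb F_5)$, the simple group of order 60. For $b\ne0$, right multiplication by

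$$s_b=\begin{bmatrix}1&-2/b\\ b&-1\end{bmatrix}$$

takes a position to an opposite corner.

We have $\mathrm{tr}(s_bs_c)=2-2(b/c+c/b)$. For $b/c=-1$ the trace is 1, and the product has order 3 in $PSL_2(\mathbb F_5)$. For $b/c=2$ the trace is 2 and the product is not the identity, so it has order 5. The $s_b$ therefore generate a subgroup of index at most 4. By simplicity, this is the whole group.

### C. The Quartic Matrices

Write $\chi=w$ and $\phi=\chi^2$. Index $A=A_2$ by the projective line $\mathbb F_q\cup\{\infty\}$. Its diagonal is zero, and for finite $x,y$,

$$A_{xy}=\chi(x-y),\qquad A_{\infty y}=1,\qquad A_{x\infty}=\chi(-1).$$

Let $X$ be the set of ordered pairs of distinct points. Let $\mathcal K\subset\mathbb C^X$ be the solution space of

$$\sum_y A_{xy}\overline{A_{x'y}}\,\big(R(x,y)+R(x',y)\big)=0\quad\text{for all }x,x'. \tag{10}$$

For real $R$ and $\Delta=A\circ R$, this is the system $\Delta A^H+A\Delta^H=0$. We show that $\mathcal K=0$.

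*Step 1: Symmetries.* The group $\Gamma=PGL_2(\mathbb F_q)$ permutes the equations (10) up to nonzero factors. Hence $\mathcal K$ is a subrepresentation of $\mathbb C^X$.

The equations for $(x,x')$ and $(x',x)$ have conjugate Gaussian integer coefficients, so $\mathcal K$ has a rational basis. Its set of irreducible constituents is therefore closed under Galois conjugation.

We recall the character table of $\Gamma$ [14, §5.2]. Let $T_+=\mathbb F_q^*$, and let $T_-$ be the norm-one subgroup of $\mathbb F_{q^2}^*$. These groups are cyclic, with $|T_\pm|=q\mp1$. A nonidentity element of $\Gamma$ is of one of three kinds:

- unipotent;
- of type $+$, with distinct eigenvalues in $\mathbb F_q$;
- of type $-$, with eigenvalues outside $\mathbb F_q$.

An element of type $\pm$ has eigenvalue ratio $u\in T_\pm$. For a character $\theta$ of $T_\pm$, define a class function $c_\theta$ by the following table.

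| Identity | Unipotent | Type $\pm$, ratio $u$ | Other type |
|---|---|---|---|
| $q\pm1$ | $\pm1$ | $\pm(\theta(u)+\theta(u^{-1}))$ | $0$ |

The irreducible characters of $\Gamma$ are $1$, $\phi\circ\det$, the Steinberg character $\mathrm{St}$, its twist $\mathrm{St}'$ by $\phi\circ\det$, and the $c_\theta=c_{\theta^{-1}}$ with $\theta^2\ne1$. For $T_+$, we also have $c_1=1+\mathrm{St}$ and $c_\phi=\phi\circ\det+\mathrm{St}'$.

The action on $X$ is transitive, and the stabilizer of $(\infty,0)$ is the diagonal subgroup. Averaging characters over this subgroup gives their multiplicities in $\mathbb C^X$. These are 0 for $\phi\circ\det$, 2 for $\mathrm{St}$, and 1 for all the others.

*Step 2: The constituents $1$ and $\mathrm{St}$.* Their isotypic components together consist of the functions $R(x,y)=a(x)+b(y)$, a space of dimension $2q+1$.

For such a function, (10) with $x\ne x'$ says that $A\,\mathrm{diag}(b)A^H$ is diagonal. Thus $A\,\mathrm{diag}(b)=DA$ for a diagonal $D$, and $b(y)=D_{xx}$ whenever $x\ne y$. So $b$ is constant, and (10) with $x=x'$ gives $R=0$.

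*Step 3: A character sum identity.* Suppose that $\mathcal K\ne0$. By Step 2, it contains a constituent of multiplicity one. This is $c_\theta$ for some $\theta$ of order $d\ge3$, or else $\mathrm{St}'$, in which case we take $\theta=\phi$ on $T_+$ and $d=2$. By Galois conjugation, $\mathcal K$ contains the constituent of every character of order $d$ of the same group $T_\pm$.

Project the point mass at $(\infty,0)$ onto such a constituent. This shows that $\mathcal K$ contains

$$R(x,y)=\sum_{g\in\Gamma:\ g\infty=x,\ g0=y}c_\theta(g).$$

For $\theta=\phi$, we use here that $\phi\circ\det$ does not occur in $\mathbb C^X$. Equation (10) at $(x,x')=(1,\infty)$ reads

$$\sum_{y\in\mathbb F_q\setminus\{1\}}\chi(1-y)\big(R(1,y)+R(\infty,y)\big)=0. \tag{11}$$

The maps contributing to $R(\infty,y)$ are $z\mapsto vz+y$, with $v\ne0$. For $v\ne1$, the conjugacy class does not depend on $y$, so these terms cancel in (11). The terms with $v=1$ contribute $(q\pm1)-(\pm1)=q$.

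The maps contributing to $R(1,y)$ are $z\mapsto(vz+y)/(vz+1)$, with $v\ne0$. For $v=-1$ they are involutions whose class depends only on $\phi(1-y)$. These terms cancel, because $\chi$ and $\chi\phi$ are nontrivial.

Put $\tau(u)=u+u^{-1}+2$. For $v\ne-1$, the invariant $\kappa=\mathrm{tr}^2/\det$ of the map equals $\tau(v)/(1-y)$. It runs through $\mathbb F_q^*$ as $y$ varies. By the table, a nonidentity element with invariant $\kappa\ne0$ has character value

$$\pm\sum_{u\in T_\pm:\ \tau(u)=\kappa}\theta(u).$$

Define

$$S(\theta)=\pm\sum_{u\in T_\pm}\theta(u)\bar\chi(\tau(u)),\qquad S_0=\sum_{u\in T_+}\bar\chi(\tau(u)).$$

Since $\chi(1-y)=\chi(\tau(v))\bar\chi(\kappa)$, equation (11) becomes $\overline{S_0}\,S(\theta)+q=0$.

Now $S_0=\sum_u\chi(u)\phi(1+u)$ is, up to sign, a Jacobi sum of two nontrivial characters with nontrivial product. Hence $|S_0|^2=q$ [15, Ch. 8]. We conclude that

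$$S(\theta)=-S_0\quad\text{for every character }\theta\text{ of order }d\text{ of the given }T_\pm. \tag{12}$$

*Step 4: Reduction modulo $q$.* Let $N=(q-1)/4$, and let $\zeta$ be a primitive complex root of unity of order $q^2-1$. Choose a ring homomorphism $\mathbb Z[\zeta]\to\mathbb F_{q^2}$ that sends $\zeta$ to a generator of $\mathbb F_{q^2}^*$. After composing with complex conjugation if necessary, it sends $\bar\chi(\kappa)$ to $\kappa^N$.

The characters of order $d$ become the maps $u\mapsto u^\ell$, where $\ell=a|T_\pm|/d$ and $\gcd(a,d)=1$. Take $1\le a\le d/2$. We have

$$\tau(u)^N=\sum_{i=-N}^N\binom{2N}{N+i}u^i,\qquad \pm|T_\pm|\equiv-1\pmod q.$$

When $u^\ell\tau(u)^N$ is summed over $T_\pm$, only the term $i=-\ell$ can survive. Therefore (12) implies

$$\binom{2N}{N+\ell}\equiv-\binom{2N}{N}\pmod q. \tag{13}$$

The right side is nonzero, since $2N<q$. Hence $\ell\le N\le|T_\pm|/4$. In other words, every $a\le d/2$ coprime to $d$ must satisfy $a\le d/4$. The following choices violate this condition:

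- $a=1$, for $d=2$;
- $a=(d-1)/2$, for odd $d\ge3$;
- $a=d/2-1$, for $d\ge8$ divisible by 4;
- $a=d/2-2$, for $d\ge10$ congruent to 2 modulo 4.

Only $d=4$ and $d=6$ remain.

*Step 5: The two remaining orders.* If $d=4$, the group is $T_+$, and we may take $\theta=\bar\chi$. Then $S(\theta)=\sum_{u\ne0}\phi(1+u)=-1$. This contradicts (12), because $|S_0|=\sqrt q$.

If $d=6$, the group is $T_-$. Write $q=12m+5$, so that $N=3m+1$ and $\ell=2m+1$. Sort the factors of $N!$ by their residues modulo 3. Since $1/3\equiv4m+2$ and $2/3\equiv8m+4$ modulo $q$,

$$N!\equiv3^N\,m!\,\frac{(5m+2)!}{(4m+1)!}\,\frac{(9m+3)!}{(8m+3)!}.$$

Wilson's theorem gives $b!\,(q-1-b)!\equiv(-1)^{b+1}$. In particular, $(4m+1)!\,(8m+3)!\equiv1$ and $N!\,(9m+3)!\equiv(-1)^m$. It follows that

$$\binom{2N}{N+\ell}\Big/\binom{2N}{N}=\frac{(N!)^2}{(5m+2)!\,m!}\equiv(-1)^m3^N.$$

The square of this ratio is $3^{(q-1)/2}\equiv-1$, because 3 is a quadratic nonresidue for $q\equiv5\pmod{12}$. By (13), the square should be 1. This contradiction proves that $\mathcal K=0$. ∎

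## APPENDIX II
## PROOFS OF LEMMA 1, THEOREM 1 AND PROPOSITION 1

### A. Proof of Lemma 1

By (5), $h(f_i)=M\sqrt k$ for $i\le r$, and $h(f_i)\le M$ for $i>r$. This gives the value of $J(G_0)$.

Let $F$ and $\Delta$ consist of the first $r$ rows of $G_0$ and of $G-G_0$, respectively. Let $E$ have rows $P_ig_i$, $i\le r$. Unitarity gives

$$\Delta F^H+F\Delta^H=-\Delta\Delta^H.$$

The matrix $\Delta-E$ has the form $[A\circ R\ \ 0]$ with $R$ real. Hence (2) yields

$$\gamma(\delta-\|E\|)\le\gamma\|\Delta-E\|\le\delta^2+2\|E\|.$$

Since $\delta\le\gamma/2$ and $\gamma\le1$, we obtain $\|E\|\ge\gamma\delta/6$. Also, $\langle f_i,g_i\rangle=1-\|g_i-f_i\|^2/2$. So (5) gives

$$h(g_i)-h(f_i)\ge M\Big(\beta\|P_ig_i\|-\tfrac12\sqrt k\,\delta^2\Big)\quad(i\le r),\qquad \max_{i\le r}\|P_ig_i\|\ge\frac{\gamma\delta}{6\sqrt p}. \tag{14}$$

As $k\le p$ and $\delta\le\rho$, we have $\tfrac12M\sqrt k\,\delta^2\le\sigma\delta$. This proves (7). ∎

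### B. Proof of Theorem 1

Apply Lemma 1 with $\beta=1$.

For a) and b), use Theorem 2a) with $n=2$, in its determinant form. The order is $q+1$ and the weight is $q$. The prime number theorem for arithmetic progressions gives $q=(1-o(1))p$.

For c), use Theorem 2c) when $7\le p<12$. Otherwise, use Theorem 2b) with the largest $n$ for which $(5^n-1)/2\le p$. Then $k=5^{n-1}>2p/25$, and $k>2p/5$ if the order equals $p$.

For the criterion $\Phi$, the mean value theorem writes its increment near $G_0$ as $\sum_i\lambda_i(h(g_i)-h(f_i))$. The $\lambda_i$ lie between two positive constants. Terms with $i>r$ are nonnegative, because $|g_i|_1\ge1$. By (14), the other terms sum to at least $c\delta-O(\delta^2)$ for some $c>0$. Hence $G_0$ is a local minimizer.

It remains to count the minimizers in a). For separators $\Pi_1,\Pi_2$, the matrix $\Pi_1G_0\Pi_2^{-1}$ is again a sharp minimizer with the same cost. We bound the number of pairs with $\Pi_1A=A\Pi_2$.

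Consider the $4p$ vectors obtained by multiplying the columns of $A$ by fourth roots of unity. Two that come from the same column agree in one position. Two that come from different columns are orthogonal and have no common zero, so they agree in at most $p/2$ positions.

There are fewer than $8p^2$ pairs of these vectors. A union bound over $b=\lceil2\log_2p\rceil+3$ random rows shows that some set of at most $b$ rows distinguishes all of them. Those rows of $\Pi_1$ determine $\Pi_2$, and hence $\Pi_1$. The stabilizer therefore has at most $(4p)^b$ elements, which gives the stated orbit size. ∎

### C. Proof of Proposition 1

Suppose that $M<J(G)<\sqrt2M$. Put $t_i=|g_i|_1$, and let $a_i$ be the largest magnitude of a real coordinate of $g_i$. Then $a_it_i\ge1$, so

$$a_i>1/\sqrt2>t_i/2.$$

These largest coordinates lie in distinct columns, since columns have unit norm. After multiplying by a separator, we may assume that $\mathrm{Re}\,G_{ii}=a_i$.

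The feasible curve $\exp(\epsilon(G^H-G))G$ has initial velocity $I-G^2$. Let $\xi$ be any subgradient of $|\cdot|_1$ at $g_i$. Its inner product with row $i$ of $I$ is 1. Row $i$ of $G^2$ is

$$\sum_l\big((\mathrm{Re}\,G_{il})\,g_l+(\mathrm{Im}\,G_{il})\,jg_l\big).$$

In the inner product of this row with $\xi$, the coefficient $a_i$ contributes $a_it_i\ge1$. Any other nonzero coefficient $b$, in column $l$, contributes at least $|b|(2a_l-t_l)>0$.

So every row with $t_i>1$ has a strictly negative directional derivative, and $G$ is not a local minimizer.

Now let $G$ be a sharp minimizer in the complex case. Every row attains $J(G)$, since otherwise its phase could be varied without changing the cost. Let $n_0$ be the number of zero real coordinates of $G$.

On the tangent space, which has dimension $p^2$, require that these $n_0$ coordinates vanish and that the $p$ row derivatives be equal. If $n_0+p-1<p^2$, these linear conditions have a nonzero solution. Along that solution or its negative, the derivative of $J$ is nonpositive, which contradicts sharpness.

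Hence $G$ has at most $p^2+p-1$ nonzero real coordinates. Some row has at most $p$ of them, and the Cauchy–Schwarz inequality gives $J(G)\le M\sqrt p$. ∎

## APPENDIX III
## PROOFS OF THEOREMS 3 AND 4

### A. Proof of Theorem 3

Write $\xi=s^H$, so that $\mathrm{Re}(gs)=\langle g,\xi\rangle$. The real coordinates of $\xi$ are i.i.d., with variance $v\ge2\alpha M^2$.

For a unit vector $e$, the variable $Y=\langle e,\xi\rangle$ is symmetric and satisfies $EY^2=v$ and $EY^4\le4M^2v$. The Paley–Zygmund inequality gives

$$\Pr(Y\ge M\sqrt\alpha)\ge\tfrac12\Pr(Y^2\ge v/2)\ge\alpha/16.$$

Fix $i\le r$. For each unit vector $e$ in the range of $P_i$, consider the event that $\langle e,\xi\rangle\ge M\sqrt\alpha$ and that $\xi$ agrees with $M\sqrt kf_i$ on the $k$ nonzero real coordinates of $f_i$. By independence, its probability is at least $\epsilon=\alpha^{k+1}/16$. These events are halfspaces intersected with one fixed set, so their class has VC dimension at most $2p+1$.

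We use the $\epsilon$-net theorem [16]. For a class of VC dimension $V$, an i.i.d. sample of size $O(\epsilon^{-1}(V\ln(1/\epsilon)+\ln(1/\epsilon')))$ meets every set of probability at least $\epsilon$, except with probability $\epsilon'$.

Take $\epsilon'=e^{-p}/p$ and a union bound over $i$. Since $k\ge2$ and $\alpha\le1/2$, the required sample size is at most $C_1p\alpha^{-2k}$.

Given $g$ and $i$, choose $e$ with $P_ig=\|P_ig\|e$. A sample in the corresponding event gives the lower bound in (5), with $\beta=\sqrt\alpha$. The upper bound always holds. Lemma 1 now applies, and the minimum is spurious because separators have windowed cost at most $M$. ∎

### B. Proof of Theorem 4

The argument follows the usual analysis of subgradient methods near a sharp minimum; see [17]. Suppress the iteration index. Let $G_+$ be the next iterate, put $d=\|G-G_0\|$ and $d_+=\|G_+-G_0\|$, and let $\delta$ be as in Lemma 1. Assume that $d\le\rho$. In both cases, $\|\tilde s(t)\|\le L$ and $\mu L\le1/10$.

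The observed peaks differ from $h_\Omega$ by at most $\eta$. Rows beyond the first $r$ have observed peak at most $M+\eta+L\rho$, which is less than $M\sqrt k-\eta$. By (7), the selected row therefore satisfies $m\le r$. Since $D$ is a subgradient of the observed cost,

$$\langle D,G-G_0\rangle\ge\sigma\delta-2\eta. \tag{15}$$

Put $X=\mu DG^H$ and $B=(X-X^H)/2$. Expanding $\mathcal P\{I-X\}=(I-X)\big((I-X)^H(I-X)\big)^{-1/2}$ by the binomial series gives

$$G_+=(I-B+Y)G,\qquad\|Y\|\le4\mu^2L^2.$$

In particular, $\|G_+-G\|\le1.4\mu L$.

Let $Z=(G-G_0)G^H$. It satisfies $Z+Z^H=ZZ^H$, so

$$\langle B,Z\rangle=\langle X,Z\rangle-\tfrac12\langle X,ZZ^H\rangle.$$

Only row $m$ of $X$ is nonzero, and row $m$ of $Z$ has norm at most $\delta$. Thus $|\langle X,ZZ^H\rangle|\le\mu L\delta d\le\mu\sigma\delta$. Expanding $d_+^2$ and using (15) and $d\le1/8$, we obtain

$$d_+^2\le d^2-\mu\sigma\delta+4\mu\eta+3\mu^2L^2. \tag{16}$$

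*Case a).* Here $\delta=d$. If $d\ge\rho/2$, then (16) gives $d_+\le d$. If $d<\rho/2$, then $d_+\le d+1.4\mu L\le\rho$. The claim follows by induction.

*Case b).* Summing (16) shows inductively that

$$d_\nu^2\le\rho^2/4+3L^2\sum_i\mu_i^2\le\rho^2,$$

and also that $\sum\mu_\nu\delta_\nu<\infty$. Moreover,

$$|\delta_{\nu+1}^2-\delta_\nu^2|\le3L\mu_\nu\delta_\nu+2L^2\mu_\nu^2.$$

The right side is summable, so $\delta_\nu$ converges. If $\sum\mu_\nu=\infty$, its limit must be zero. ∎

## REFERENCES

[1] A. T. Erdogan, "A simple geometric blind source separation method for bounded magnitude sources," *IEEE Trans. Signal Process.*, vol. 54, 2006.

[2] N. Delfosse and P. Loubaton, "Adaptive blind separation of independent sources: A deflation approach," *Signal Process.*, vol. 45, 1995.

[3] F. Vrins, J. A. Lee, and M. Verleysen, "A minimum-range approach to blind extraction of bounded sources," *IEEE Trans. Neural Netw.*, vol. 18, 2007.

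[4] A. T. Erdogan, "Globally convergent deflationary instantaneous blind source separation algorithm for digital communication signals," *IEEE Trans. Signal Process.*, vol. 55, 2007.

[5] D.-T. Pham, "Blind separation of instantaneous mixture of sources based on order statistics," *IEEE Trans. Signal Process.*, vol. 48, 2000.

[6] F. Vrins and D.-T. Pham, "Minimum range approach to blind partial simultaneous separation of bounded sources: Contrast and discriminacy properties," *Neurocomputing*, vol. 70, 2007.

[7] H. A. Inan, A. T. Erdogan, and S. Cruces, "Stationary point characterization for a class of BCA algorithms," *IEEE Trans. Signal Process.*, vol. 65, 2017.

[8] Y. Zhai, Z. Yang, Z. Liao, J. Wright, and Y. Ma, "Complete dictionary learning via $\ell^4$-norm maximization over the orthogonal group," *J. Mach. Learn. Res.*, vol. 21, 2020.

[9] D. Jin, "Local maxima of the entrywise $\ell_4$ norm on the orthogonal group," arXiv:2607.12431, 2026.

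[10] A. T. Erdogan, "On the convergence of symmetrically orthogonalized bounded component analysis algorithms for uncorrelated source separation," *IEEE Trans. Signal Process.*, vol. 60, 2012.

[11] P. Wang, M. Díaz, and L. Jiang, "Benign population landscapes do not transfer to empirical risk minimization in nonsmooth optimization," arXiv:2611.01384, 2026.

[12] G. Berman, "Families of generalized weighing matrices," *Canad. J. Math.*, vol. 30, 1978.

[13] W. Tadej and K. Życzkowski, "Defect of a unitary matrix," *Linear Algebra Appl.*, vol. 429, 2008.

[14] W. Fulton and J. Harris, *Representation Theory: A First Course*. Springer, 1991.

[15] K. Ireland and M. Rosen, *A Classical Introduction to Modern Number Theory*, 2nd ed. Springer, 1990.

[16] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth, "Learnability and the Vapnik–Chervonenkis dimension," *J. ACM*, vol. 36, 1989.

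[17] X. Li, S. Chen, Z. Deng, Q. Qu, Z. Zhu, and A. M.-C. So, "Weakly convex optimization over Stiefel manifold using Riemannian subgradient-type methods," *SIAM J. Optim.*, vol. 31, 2021.
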